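# POINTWISE CONSISTENCY AND INCONSISTENCY OF A RECURSIVE ESTIMATE OF MIXING DENSITIES

Claude

*Autonomous unpublished manuscript*

Tokdar, Martin and Ghosh [*Ann. Statist.* **37** (2009) 2502–2522] proved that Newton's recursive estimate of a mixing density is consistent in the weak topology. We study how far this can be strengthened for normal location mixtures over a compact interval. We assume a strictly positive mixing density, a smooth positive initial guess, and weights from a class that includes those of order $n^{-\gamma}$, $1/2<\gamma\le1$. For a Baire-generic continuous mixing density, the estimate almost surely oscillates between zero and infinity on a dense set of points. Any Hölder condition restores consistency in the interior. For uniform consistency the critical Hölder exponent is $1/2$: consistency holds above it and can fail below it. For exponents in $(1/2,1]$ we find the worst-case uniform rate, up to factors of lower order. The inconsistency examples do not depend on the weights or the initial guess, and they survive averaging over permutations.

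**1. Introduction.** A mixture model is often fitted in order to look at its mixing density. One plots the estimate, locates its modes and attaches intervals to its values. Weak consistency does not justify any of these steps, since a weakly convergent sequence of densities need not converge at any given point.

Let $X_1,X_2,\ldots$ be independent observations from

$$p(x)=\int_\Theta\varphi(x-\theta)f(\theta)\,d\theta,\qquad \Theta=[-a,a],\tag{1}$$

where $\varphi$ is the standard normal density. Any known variance and any compact interval reduce to this case by an affine change of variables. Newton [14] estimates $f$ in one pass through the data.

RECURSIVE ALGORITHM. Choose a density $f_0$ on $\Theta$ and weights $w_n\in(0,1)$. Writing $p_n$ for the mixture (1) formed from $f_n$, set

$$f_n(\theta)=(1-w_n)f_{n-1}(\theta)+w_n\frac{\varphi(X_n-\theta)f_{n-1}(\theta)}{p_{n-1}(X_n)},\qquad n\ge1.\tag{2}$$

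Tokdar, Martin and Ghosh [17] proved, for a class of kernels containing this one, that almost surely $p_n\to p$ in Kullback–Leibler (KL) divergence and $f_n\to f$ weakly. They also proved weak consistency, in probability, of the average $\bar f_n$ of $f_n$ over all orderings of the data. Martin and Tokdar [13] added rates for $p_n$ and allowed misspecification, Martin [12] obtained rates for $f_n$ when $\Theta$ is finite, and Dixit and Martin [7] weakened the conditions on the kernel. Fortini and Petrone [10] study the recursion under its own predictive law, and Favaro and Fortini [8] use it for deconvolution when the target is itself a mixture. These results leave open whether $f_n(\theta)\to f(\theta)$ under (1). Dixit and Martin [6] single out this gap in connection with their permutation-based intervals.

In this paper we answer the question for strictly positive $f$, under the conditions on $f_0$ and the weights stated in Section 2. Continuity of $f$ is not enough: for a generic continuous $f$, almost surely $\liminf f_n(\theta)=0$ and $\limsup f_n(\theta)=\infty$ for a generic $\theta$. If $f$ is Hölder continuous of any order $\alpha>0$, then $f_n\to f$ locally uniformly in $(-a,a)$. At the endpoints the recursion loses half a derivative. Put $t_n=w_1+\cdots+w_n$. For $1/2<\alpha\le1$, the worst-case uniform error is

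$$\Big(\frac{\log t_n}{\log\log t_n}\Big)^{1/2-\alpha+o(1)},$$

while there is one $f$, Hölder of every order below $1/2$, for which $f_n(a)$ diverges.

The explanation is that $f_n$ behaves like a maximum entropy density. For an explicit integer $k\sim\log t_n/\log\log t_n$, the function $\log f_n$ is nearly a polynomial of degree $k+O(\log^2k)$, and $f_n$ nearly has the same first $k-O(\log^2k)$ moments as $f$. With so abrupt a cutoff, $f_n$ is a nonlinear analogue of a partial sum of an orthogonal series. Our examples are modeled on two defects of such sums: the divergent Fourier series of du Bois-Reymond and Fejér [18], and the square-root growth of the Lebesgue constants of Legendre series at the endpoints [16]. Convergence of maximum entropy densities for smooth targets was studied by Barron and Sheu [2] and Borwein and Lewis [3].

Section 2 derives this description of $f_n$, starting from the martingale argument of [17]. Sections 3 and 4 treat the interior and the endpoints, Section 5 treats $\bar f_n$, and Section 6 discusses what remains open. Two lemmas on the normal kernel are proved in the Appendix.

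**2. Moment matching by Newton's estimate.** The following conditions are in force throughout:

B1. The weights are nonrandom, $t_n\to\infty$, and $\sum_nw_n^2\log^B(2+t_n)<\infty$ for every $B>0$.

B2. $f_0$ is strictly positive and infinitely differentiable on $\Theta$.

B3. $f$ is strictly positive and continuous on $\Theta$.

Condition B1 is slightly stronger than square summability, and it holds when $w_n\asymp n^{-\gamma}$ with $1/2<\gamma\le1$. Assumptions A1–A5 of [17] are all satisfied, so $f_n$ is weakly consistent in every example below.

Write $K(g,h)=\int g\log(g/h)$ and $\Gamma(v)=e^v-1-v$, so that $K(g,h)=\int g\,\Gamma(\log(h/g))$ for densities $g,h$. Let $\mathcal P_d$ be the polynomials of degree at most $d$, and for functions on $\Theta$ put

$$E_d(g)=\min_{Q\in\mathcal P_d}\|g-Q\|_\infty,\qquad \|g\|_{(d)}=\max\Big\{\int gQ: Q\in\mathcal P_d,\ \|Q\|_\infty\le1\Big\}.$$

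For $0<\alpha\le1$, $C^\alpha$ is the Hölder space, with seminorm $[\,\cdot\,]_\alpha$. We use Jackson's theorem: $E_d(g)=O(d^{-\alpha})$ for $g\in C^\alpha$, and $E_d(g)=O(d^{-B})$ for all $B$ if $g$ is smooth. We also use the inequalities of Markov, Nikolskii and Bernstein: for $Q\in\mathcal P_d$, $d\geq1$ and $z\in\mathbb C$,

$$\|Q'\|_\infty\le Cd^2\|Q\|_\infty,\qquad \|Q\|_\infty\le Cd^2\|Q\|_1,\qquad |Q(z)|\le\|Q\|_\infty e^{d\,\mathrm{arsinh}(|z|/a)}.\tag{3}$$

See [5] for these facts.

Let $k(t)$ be the largest integer $k$ with

$$\tau_k:=\Big(\frac{4k}{ea^2}\Big)^k e^{4a\sqrt k/\pi}\le t.$$

Then $\tau_{k+1}/\tau_k\asymp k$ and $k(t)\sim\log t/\log\log t$. Since $w_n<1$, the sequence $k_n=k(t_n)$ takes every large integer value. Put $\ell=\lceil\log^2k\rceil$ and $W=2\ell$. A quantity is *negligible*, written "neg", if it is $O(k^{-B})$ for every $B$. Unless stated otherwise, constants may depend on $a$, $f$, $f_0$, the weights and the sample path.

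Finally, let $\|u\|$ be the norm of $L^2(p)$, and let $Lu(\theta)=\int\varphi(x-\theta)u(x)\,dx$. The first lemma is a variant of a comparison of divergences due to Jia, Polyanskiy and Wu [11]. The second locates the cutoff.

LEMMA 1. *For every mixture $q$ of the form (1),*

$$\|p/q-1\|^2+\|q/p-1\|^2\le C\int(p-q)^2/q .$$

LEMMA 2. *Let $t$ be large, $k=k(t)$ and $\epsilon=\exp(-\frac15\log^3k)$.*

(a) *Every $u\in L^2(p)$ satisfies $E_{k+W}(Lu)\le\epsilon\,(t^{-1/2}\|u\|+\|Lu\|_\infty)$.*

(b) *If $Q\in\mathcal P_{k-W}$ and $\|Q\|_\infty\le1$, there is $u$ with $\|u\|\le\epsilon\sqrt t$ and $\|Lu-Q\|_\infty\le\epsilon$.*

We first separate the noise in (2) from the drift. Let $r_n=p/p_n-1$ and $Y_n(\theta)=\varphi(X_n-\theta)/p_{n-1}(X_n)-1$. The conditional mean of $Y_n$ given the past is $Lr_{n-1}$, and

$$\log f_n-\log f_{n-1}=w_nLr_{n-1}+\Delta_n,$$

where

$$\Delta_n=w_n(Y_n-Lr_{n-1})-w_n^2Y_n^2\int_0^1\frac{y\,dy}{1+yw_nY_n}.$$

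The denominator is at least $e^{-C(1+|X_n|)}$, and the derivatives of $Y_n$ up to order $m$ are bounded by $C_me^{C_m|X_n|}$, with nonrandom constants. So in the Sobolev space $H^m(\Theta)$, the first term of $\Delta_n$ is a martingale difference with second moment $O(w_n^2)$, and the second has expected norm $O(w_n^2)$. By B1 and martingale convergence in Hilbert space, almost surely $\sum\log^B(2+t_n)\Delta_n$ converges in $H^m$ for all integers $B$ and $m$.

Fix such a sample path. The rest of the argument is deterministic. The function $\xi=\log f_0+\sum_n\Delta_n$ is smooth, and summation by parts gives $\|\sum_{i>n}\Delta_i\|_\infty=O(\log^{-B}t_n)$.

We pass to continuous time, as is customary in stochastic approximation; see also Flores [9]. For $t_n\le s<t_{n+1}$, let the subscript $[s]$ stand for $n$, and define

$$\chi(s)^2=\int p\,r_{[s]}=\int\frac{(p-p_{[s]})^2}{p_{[s]}},\qquad U_s=\int_0^sr_{[s']}\,ds',\qquad I(s)=\int_0^s\chi^2,\qquad V(s)=\int_0^s\chi .$$

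Since $\|Lr_n\|_\infty\le C$ and $w_n=O(\log^{-B}t_n)$, we have, uniformly on $\Theta$,

$$\log f_{[s]}=\xi+LU_s+O(\log^{-B}s)\qquad\text{for every }B.\tag{4}$$

Now $\int fLU_s=I(s)$, so

$$0\le K(f,f_{[s]})=\int f(\log f-\xi)-I(s)+o(1).$$

Hence $I(\infty)<\infty$, as in [17], and Lemma 1 gives $\|U_s\|\le CV(s)\le C\sqrt s$. Also $\int f|\log(f/f_{[s]})|\le K(f,f_{[s]})+2$, so $\|LU_s\|_1$ is bounded.

From now on let $t=t_n$, $k=k_n$ and $\sqrt t\le s\le t$. The remainder in (4) is then negligible, uniformly in $s$. Lemma 2(a) and Nikolskii's inequality give $\|LU_s\|_\infty\le Ck^2+Ck^2\epsilon\|LU_s\|_\infty$. Therefore

$$\|LU_s\|_\infty\le Ck^2,\qquad E_{k+W}(LU_s)=\mathrm{neg}.\tag{5}$$

Next, Lemma 1 gives

$$\int p_{[s]}r_{[s']}\ge\chi(s')^2-C\chi(s)\chi(s')\ge\tfrac12\chi(s')^2-C\chi(s)^2.$$

Integrating over $s'\in[s,t]$ and using (4),

$$K(f_{[s]},f_n)+\tfrac12\{I(t)-I(s)\}\le C(t-s)\chi(s)^2+\mathrm{neg}.\tag{6}$$

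These estimates lead to the description of $f_n$ on which everything else rests.

THEOREM 3. *Under* B1–B3, *the following hold almost surely, with $k=k_n$.*

(i) *$\|\log f_n\|_\infty\le Ck^2$, and $E_{k+W}(\log f_n)$ is negligible.*

(ii) *$\|f_n-f\|_{(k-W)}$ is negligible.*

(iii) *Suppose that, along some subsequence, densities $g=g_n$ satisfy $\|\log g\|_\infty\le\log k$ and $\|g-f\|_{(k+W)}=\mathrm{neg}$. Then $K(g,f_n)\le E_{k-W}(\log g)^2+\mathrm{neg}$ along that subsequence.*

PROOF. Part (i) follows from (4), (5) and the smoothness of $\xi$.

For (ii) we use the hole-filling device of elliptic regularity theory. Put $J(h)=I(t)-I(t-h)$. Given $h\le t/4$, choose $s\in[t-2h,t-h]$ with $h\chi(s)^2\le J(2h)-J(h)$. By (6),

$$K(f_{[s]},f_n)+\tfrac12J(h)\le 2C\{J(2h)-J(h)\}+\mathrm{neg}.$$

Thus $J(h)\le\kappa J(2h)+\mathrm{neg}$ for a constant $\kappa<1$. By iteration, $J(2h)$ is negligible for $h=2^{-\ell}t$. For the corresponding $s$, the divergence $K(f_{[s]},f_n)$ is negligible and $\chi(s)^2\le C2^\ell/t$. With $Q$ and $u$ as in Lemma 2(b),

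$$\Big|\int(f_{[s]}-f)Q\Big|\le C\chi(s)\|u\|+2\epsilon=\mathrm{neg}.$$

Pinsker's inequality transfers this bound to $f_n$.

For (iii) we pair the symmetrized divergence with an approximate source condition, a familiar step in regularization theory [4]. By (5), $\int(g-f)LU_s$ is negligible. Hence

$$K(g,f_{[s]})=H(s)+\mathrm{neg},\qquad H(s):=\int g(\log g-\xi)-I(s).$$

Write $E=E_{k-W}(\log g)$. By (4) there is $Q\in\mathcal P_{k-W}$ with $\|Q\|_\infty\le C\log k$ such that

$$\log(f_{[s]}/g)=LU_s-Q+e_s,\qquad\|e_s\|_\infty\le E+\mathrm{neg}.$$

Integrate this identity against $f_{[s]}-g$. In the term containing $LU_s-Q$, replacing $g$ by $f$ makes a negligible change. Lemmas 1 and 2(b) and Pinsker's inequality then give

$$K(g,f_{[s]})+K(f_{[s]},g)\le C\chi(s)\{V(s)+\epsilon\sqrt t\log k\}+K(f_{[s]},g)+\tfrac12\|e_s\|_\infty^2+\mathrm{neg}.$$

For $s\ge s_0:=2^{-\ell}t$, the function $\Phi=H+V^2/(8s)$ therefore satisfies

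$$\Phi\le C(s\chi^2+V^2/s)+\bar E,$$

where $\bar E=E^2+\mathrm{neg}$ does not depend on $s$. On the other hand, for almost every $s$,

$$s\Phi'=-s\chi^2+\frac{\chi V}4-\frac{V^2}{8s}\le-\frac1{16}\Big(s\chi^2+\frac{V^2}s\Big).$$

So $s^c(\Phi-\bar E)$ is nonincreasing on $[s_0,t]$ for some constant $c>0$. Since $\Phi(s_0)\le C\log k$, we get $H(t)\le\Phi(t)\le\bar E+C2^{-c\ell}\log k$. □

COROLLARY 4. *If, in Theorem* 3(iii), *$E_{k-W}(\log g)$ is also negligible, then so is $\|\log(f_n/g)\|_\infty$.*

PROOF. Let $v=\log(f_n/g)$. Since $g\ge1/k$ and $|v|\le C(\Gamma(v)^{1/2}+\Gamma(v))$, part (iii) shows that $\|v\|_1$ is negligible. By (i), so is $E_{k+W}(v)$. Apply Nikolskii's inequality. □

The corollary reduces the search for counterexamples to a deterministic problem. We need a density $g$ whose logarithm has degree just below $k$, whose moments agree with those of $f$ to just above $k$, and which is far from $f$ at some point.

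**3. Behavior in the interior.** Put $\theta=a\cos\psi$. Functions on $\Theta$ become even $2\pi$-periodic functions of $\psi$, and $\mathcal P_d$ becomes the cosine polynomials of degree at most $d$.

3.1. *Continuous densities.* Fix a smooth positive density $f$, a point $\theta_0=a\cos\psi_0$ with $0<\psi_0<\pi$, a real number $M$ and a large integer $N$. For $z\in\mathbb C$, let $Z(z)$ be the mean over $s\in[0,2\pi]$ of $\exp\mathrm{Re}(ze^{is})$, and expand

$$\frac{\exp\mathrm{Re}(ze^{is})}{Z(z)}=1+2\,\mathrm{Re}\sum_{l\ge1}c_l(z)e^{ils}.$$

The $c_l$ are smooth and vanish at $0$.

The spectrum of a function will mean the support of its Fourier transform. Take a Schwartz function $\sigma$ with $\sigma(0)=1$ and spectrum in $[-2,-1]$, and define

$$A(y)=\frac MN\sum_{j=1}^N\sigma(2^jy),\qquad A^+(y)=\sum_{j=1}^N\Big\{c_1\Big(\frac{Mj}N\Big)-c_1\Big(\frac{M(j-1)}N\Big)\Big\}\overline{\sigma(2^jy)}.$$

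The spectrum of $A$ lies in $(-\infty,-2]$, that of $A^+$ lies in $[2,\infty)$, and $A(0)=M$.

Let $j(y)$ count the $j\in\{1,\ldots,N\}$ with $2^j|y|\le1$. Because $\sum_j|\sigma(2^jy)-1\{2^j|y|\le1\}|\le C$, we have

$$A(y)=Mj(y)/N+O(1/N),\qquad A^+(y)=c_1(Mj(y)/N)+O(1/N).$$

Consequently

$$\|c_1(A)-A^+\|_\infty\le C_M/N.\tag{7}$$

For a large integer $k$, put $y=\sqrt k(\psi-\psi_0)$ and $s=k(\psi-\psi_0)$. Let $\zeta$ be a fixed smooth cutoff, compactly supported in $(0,\pi)$, with $0\le\zeta\le1$ and $\zeta=1$ near $\psi_0$. On $[0,\pi]$ define

$$v=\mathrm{Re}\{A(y)e^{is}\}-\log Z(A(y)),$$

$$g=f\,\{1+\zeta(e^v-1)\},\qquad \tilde f=f\,\big(1+2\zeta\,\mathrm{Re}[\{c_1(A(y))-A^+(y)\}e^{is}]\big).$$

For a Schwartz function $\Psi$ and a fixed smooth, compactly supported $\zeta_1$, the integral $\int\zeta_1(\psi)\Psi(y)e^{-i\omega\psi}d\psi$ is, for every $B$, both

$$O\big((1+|\omega|/\sqrt k)^{-B}\big)\quad\text{and}\quad O\big(\{1+\mathrm{dist}(\omega,\sqrt k\,\mathrm{spec}\,\Psi)\}^{-B}\big).\tag{8}$$

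The first bound follows by integration by parts, and the second by writing the integral as a convolution of Fourier transforms.

Since $W=o(\sqrt k)$, (8) shows that the cosine coefficients of $\zeta v$ of order above $k-W$ have negligible absolute sum. Also $\log(g/f)-\zeta v$ is negligible, because $v$ is negligible wherever $\zeta\ne1$. Thus $E_{k-W}(\log g)$ is negligible. Next,

$$g-\tilde f=2f\zeta\,\mathrm{Re}\Big\{A^+(y)e^{is}+\sum_{l\ge2}c_l(A(y))e^{ils}\Big\}.$$

Each Schwartz seminorm of $c_l(A)$ is summable in $l$, since these are the Fourier coefficients of a function that is smooth in $s$ and Schwartz in $y$. So (8), with $\zeta_1=f\zeta\sin\psi$, shows that $\|g-\tilde f\|_{(k+W)}$ is negligible. It also shows that $g$ and $\tilde f$ have integrals $1+\mathrm{neg}$, so we may normalize both without affecting these conclusions.

Finally, $\log g$ is bounded uniformly in $k$, and $g(\theta_0)/f(\theta_0)\to e^M/Z(M)$. This limit tends to $\infty$ as $M\to\infty$ and to $0$ as $M\to-\infty$. Yet by (7), $\tilde f$ is uniformly as close to $f$ as we wish once $N$ and $k$ are large.

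Let $\mathcal D$ be the set of densities satisfying B3, with the uniform metric. It is an open subset of a complete metric space, and hence a Baire space.

THEOREM 5. *Let $\Theta_0$ be a countable dense subset of $(-a,a)$. There is a dense $G_\delta$ set of $f\in\mathcal D$ with the following property. For all weights and initial guesses satisfying* B1 *and* B2, *and each $\theta_0\in\Theta_0$, there are nonrandom subsequences along which $f_n(\theta_0)\to\infty$ and $f_n(\theta_0)\to0$, respectively, almost surely. Moreover, almost surely,*

$$\liminf_nf_n(\theta)=0\quad\text{and}\quad\limsup_nf_n(\theta)=\infty$$

*for all $\theta$ in a dense $G_\delta$ subset of $\Theta$.*

PROOF. For $\theta_0\in\Theta_0$ and large $j$, consider the set of $f\in\mathcal D$ for which there exist $k\ge j$ and a density $g$ with

$$\|\log g\|_\infty\le\log k,\qquad E_{k-W}(\log g)+\|g-f\|_{(k+W)}<k^{-j},\qquad g(\theta_0)>j.$$

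This set is open. It is dense, since smooth densities are dense and the set contains the densities $\tilde f$ above for suitable $M$, all large $N$, and $k$ large depending on $N$. The same holds with the condition $g(\theta_0)<1/j$ in place of $g(\theta_0)>j$.

Let $f$ belong to all these sets. Since $k_n$ takes every large value, Corollary 4 gives the first assertion. The set of $\theta$ in the second assertion is a $G_\delta$ because each $f_n$ is continuous, and it almost surely contains $\Theta_0$. □

3.2. *Hölder densities.* Now let $f\in C^\alpha$. Theorem 3(iii), with $g=f$, gives

$$K(f,f_n)\le Ck^{-2\alpha}.\tag{9}$$

For small $\alpha$, Nikolskii's inequality loses too much to turn this into a pointwise bound. We instead carry (9) down to intervals of length $1/k$, halving the length at each step.

THEOREM 6. *Under* B1–B3, *if $f\in C^\alpha$ for some $\alpha\in(0,1]$, then almost surely $f_n\to f$ uniformly on compact subsets of $(-a,a)$.*

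PROOF. Put $v=\log(f_n/f)$, $\omega=f|\sin\psi|$ and $\rho=\omega(e^v-1)$. By Theorem 3, the Fourier coefficients of $\rho$ of order at most $k-W$ are negligible. Also $v=Q+O(k^{-\alpha})$, where $Q$ is a real trigonometric polynomial of degree at most $k+W$ with $\|Q\|_\infty\le Ck^2$.

Theorem 3(i), Markov's inequality and $\int f_n=1$ imply $f_n\le Ck^4$, so $v\le C\log k$. Since $\Gamma(v)\le(e^v-1)v\le C(1+v^+)\Gamma(v)$, (9) gives $\int_0^\pi\rho v\le k^{-\alpha}$ for large $n$. Fix a small $\eta>0$. On $[\eta/2,\pi-\eta/2]$,

$$|\rho|+|v|\le C(\sqrt{\rho v}+\rho v),\qquad|\rho/\omega-v|\le C\rho v.\tag{10}$$

Let $m_0=k^{\alpha/2}$, $h=k^{-\alpha/4}$ and $\beta=\alpha^2/4$. For $m=2^im_0\le k/8$, $i\geq0$, let $J_m=[\eta+2ih,\pi-\eta-2ih]$. We claim that

$$m\int_{\psi-1/m}^{\psi+1/m}\rho v\le k^{-\beta}\qquad\text{for all }\psi\in J_m.\tag{11}$$

This holds for $m=m_0$. Assume it up to a given $m$ with $2m\le k/8$.

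We shall convolve periodic functions having $L_1$ norm at most $k^C$ with kernels of modulus $m'|\Psi(m'\cdot)|$, where $\Psi$ is a fixed Schwartz function and $m'\ge m_0$. Distances greater than $h$ contribute negligibly to such a convolution. The rest is at most a constant times the largest average of the modulus of the function over intervals of radius $1/m'$ centered within distance $h$.

Fix a smooth function $b$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi_{m'}$ multiply the $j$th Fourier coefficient by $b((j-k)/m')$. Let $\psi$ lie in $J_m$, at distance at least $h$ from its ends. By (10) and the bound on $\int\rho v$, we have $|\Pi_{m_0}Q(\psi)|\le Ck^{-\alpha/4}$.

Consider one of the scales $m'\le m$. Since $Q$ has no frequencies above $k+m'$, we have $(\Pi_{2m'}-\Pi_{m'})Q=\Lambda Q$, where $\Lambda$ keeps only the part of the multiplier supported in $[k-4m',k-m']$. This part is a translated dilate of a fixed smooth function, and $\Lambda\rho$ is negligible. Hence

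$$\Lambda Q(\psi)=\Lambda\{Q-\rho/\omega(\psi)\}(\psi)+\mathrm{neg}.$$

Within distance $2h$ of $\psi$, (10) and the Hölder continuity of $\omega$ give

$$|Q-\rho/\omega(\psi)|\le C(k^{-\alpha}+\rho v+k^{-\beta}|\rho|).$$

By (10) and (11), $|\Lambda Q(\psi)|\le Ck^{-\beta}$. Summing over the scales,

$$|\Pi_{2m}Q(\psi)|\le Ck^{-\beta}\log k.\tag{12}$$

Now take a Schwartz function $\Psi\ge0$ with $\Psi\ge1$ on $[-1,1]$ and spectrum in $[-1/2,1/2]$. For $\psi\in J_{2m}$, put $\Psi_*=2m\Psi(2m(\cdot-\psi))$. The polynomial $Q-2\,\mathrm{Re}\,\Pi_{2m}Q$ has degree at most $k-2m$. Its integral over $\mathbb R$ against $\Psi_*\rho$ involves only Fourier coefficients of $\rho$ of order at most $k-m$, and so is negligible. By (10)–(12),

$$\int\Psi_*\rho v=\int\Psi_*\rho\,(v-Q+2\,\mathrm{Re}\,\Pi_{2m}Q)+\mathrm{neg}\le Ck^{-3\beta/2}\log k.$$

The constant does not depend on $m$, and $\rho v\ge0$. Thus (11) holds at scale $2m$ when $n$ is large, which proves the claim.

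At the last scale $m\asymp k$. The multiplier $b(j/2k)$ reproduces $Q$, so (10) and (11) give $|Q|\le Ck^{-\beta/2}$ on $[2\eta,\pi-2\eta]$. □

**4. Behavior at the endpoints.** Let $P_j$ be the Legendre polynomials, with $P_j(1)=1$, and let $D_j=P_{j+1}-P_{j-1}$. On $\Theta$ they are evaluated at $x=\theta/a$. We use the classical facts

$$D_j'=(2j+1)P_j,\qquad|P_j(\cos\psi)|\le\frac C{\sqrt{1+j\sin\psi}},\qquad|D_j(\cos\psi)|\le\frac{C\sin\psi}{\sqrt{1+j\sin\psi}}.\tag{13}$$

The bounds follow from [16], Theorem 7.32.2, since $D_j$ is a bounded multiple of $(1-x^2)P^{(1,1)}_{j-1}$.

Fix $d\ge2$. Let $S$ be the orthogonal projection of $L^2(\Theta)$ onto $\mathcal P_d$, and put

$$\lambda(\psi)=1+d\sin\psi,\qquad\|u\|_*=\sup_{0\le\psi\le\pi}\lambda(\psi)^{1/2}|u(a\cos\psi)|.$$

Then $\|u\|_\infty\le\|u\|_*$ and $\|u\|_2\le Cd^{-1/2}\|u\|_*$.

In the variable $x$, the kernel of $S$ is $S_d(x,x')=\sum_{j\le d}(j+\frac12)P_j(x)P_j(x')$. Following Pollard [15], add two Christoffel–Darboux formulas to get

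$$\frac{S_d(x,x')}{d+1}+\frac{S_{d-1}(x,x')}d=\frac{D_d(x)P_d(x')-P_d(x)D_d(x')}{2(x-x')}.$$

By (13), each term in the sum defining $S_d$ is at most $Cd\{\lambda(\psi)\lambda(\psi')\}^{-1/2}$ in modulus. Also $|\cos\psi-\cos\psi'|\ge c|\psi-\psi'|(\sin\psi+\sin\psi')$. Together these give

$$\lambda(\psi)^{1/2}\,|S_d(\cos\psi,\cos\psi')|\sin\psi'\le C\min(d,|\psi-\psi'|^{-1})\sqrt{d\sin\psi'}.\tag{14}$$

It follows that

$$\|Su\|_*\le C\sqrt d\log d\,\|u\|_\infty,\qquad\|Su\|_*\le C\|\lambda u\|_\infty.\tag{15}$$

For the second bound use Hölder's inequality: the minimum in (14) has $L_{4/3}$ norm $O(d^{1/4})$, and $\lambda^{-1/2}$ has $L_4$ norm $O(d^{-1/4})$.

For positive $f\in C^\alpha$, define $TQ=S(fQ)$ on $\mathcal P_d$. Since $\int QTQ=\int fQ^2$, the map $T$ is invertible and $\|Q\|_2\le C\|TQ\|_2$. As $fQ=fSQ$, (14) also gives

$$\lambda(\psi)^{1/2}|fQ-TQ|(\psi)\le C[f]_\alpha\int_0^\pi|\psi-\psi'|^{\alpha-1}\sqrt{d\sin\psi'}\,|Q(\psi')|\,d\psi'.\tag{16}$$

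Splitting at $|\psi-\psi'|=r$ bounds the integral by $Cr^\alpha\|Q\|_*+Cr^{\alpha-1}\sqrt d\,\|Q\|_2$. For a small fixed $r$ the first term can be absorbed, and we obtain

$$\|Q\|_*\le C\|TQ\|_*.\tag{17}$$

The second bound in (15) has no logarithm, which lets us solve the nonlinear moment problem in a ball whose radius is independent of $d$.

LEMMA 7. *Let $f\in C^\alpha$ be positive, $q\in\mathcal P_d$ and $\eta=\sqrt d\log d\,E_d(\log f)$. If $\|q\|_*+\eta\le\delta_0$, there is $v$ with*

$$v+\log f\in\mathcal P_d,\qquad S(fe^v-f)=q,\qquad\|v-T^{-1}q\|_*\le C(\eta+\|q\|_*^2).$$

*The first two conditions determine $v$. The constants $\delta_0>0$ and $C$ depend only on $a$, $\alpha$ and upper bounds for $\|f\|_{C^\alpha}$ and $\|1/f\|_\infty$.*

PROOF. Choose $e_0$ with $e_0+\log f\in\mathcal P_d$ and $\|e_0\|_\infty=E_d(\log f)$. It suffices to find a fixed point of

$$v\mapsto e_0+T^{-1}\{q-S(fe_0)-S(f\,\Gamma(v))\}.$$

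By (15) and (17), the terms containing $e_0$ have norm at most $C\eta$. For $\|v\|_*,\|v'\|_*\le1$, the same inequalities give

$$\|T^{-1}S\{f\,\Gamma(v)-f\,\Gamma(v')\}\|_*\le C(\|v\|_*+\|v'\|_*)\|v-v'\|_*.$$

For small $\delta_0$ the map is therefore a contraction of a ball of radius $C(\|q\|_*+\eta)$, and its fixed point satisfies the stated bound. Any two solutions have $\int f(e^v-e^{v'})(v-v')=0$, so they coincide. □

THEOREM 8. *Under* B1–B3, *if $f\in C^\alpha$ with $1/2<\alpha\le1$, then almost surely*

$$\|f_n-f\|_\infty=O(k_n^{1/2-\alpha}\log^2k_n).$$

PROOF. Take $d=k+W$. Let $P\in\mathcal P_d$ be the best approximation to $\log f_n$, and put $q=S(e^P-f)$. Expand $q$ in orthonormal Legendre polynomials, each of which has $\|\cdot\|_*$ norm at most $C\sqrt d$. By Theorem 3, the coefficients up to order $k-W$ are negligible. For the other $2W$ coefficients, write

$$f_n-f=2\sqrt f(\sqrt{f_n}-\sqrt f)+(\sqrt{f_n}-\sqrt f)^2.$$

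Since $\|\sqrt{f_n}-\sqrt f\|_2^2\le K(f,f_n)$, (9) shows that each is $O(k^{-\alpha}+k^{1/2-2\alpha})=O(k^{-\alpha})$. Hence $\|q\|_*+\eta\le CWk^{1/2-\alpha}$. By uniqueness, $P-\log f$ is the function $v$ of Lemma 7, and the bound follows. □

We now use the same lemma to build counterexamples. Let $\mathcal N$ be the set of densities within distance $\eta_0\le1/(4a)$ of the uniform density in the $C^{1/4}$ norm. The constants in (16), (17) and Lemma 7 are uniform over $\mathcal N$ and independent of $\eta_0$.

Take a smooth $f\in\mathcal N$, a large $k$, $d=k-W$ and $q=\delta P_d$, where $1/k\le|\delta|\le\delta_1$. Then $\|q\|_*\le C|\delta|$ and $\eta$ is negligible. By (16) and (17),

$$|f(a)\,T^{-1}q(a)-\delta|\le C\eta_0|\delta|.$$

Fix $\eta_0$ and $\delta_1$ small enough. For large $k$, Lemma 7 then produces a density $g=fe^v$ with

$$\log g\in\mathcal P_{k-W},\qquad\|v\|_*\le C|\delta|,\qquad v(a)/\delta\ge c_0,\tag{18}$$

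where $c_0>0$ depends only on $a$.

The Legendre expansion of $g-f$ has the form $\sum_{j\ge d}\beta_jP_j$. For $j\le k+W$ we have $|\beta_j|\le C\sqrt j\,\|g-f\|_2\le C|\delta|$. Put $m=2W+2$ and

$$\tilde f=f+\sum_{j=k-W}^{k+W}\beta_j(P_j-2P_{j+m}+P_{j+2m}).$$

Then $\tilde f$ is smooth, integrates to one, and satisfies

$$\|g-\tilde f\|_{(k+W)}=0,\qquad\tilde f(a)=f(a).\tag{19}$$

Each second difference in the sum is a sum of $(W+1)^2$ terms $D_{i+2}-D_i$ with $i\asymp k$. By (13), such a term is $O(k^{-1/2})$, and its derivative $(2i+1)D_{i+1}+4P_{i+2}$ is $O(k^{1/2})$. Interpolating,

$$\|\tilde f-f\|_{C^\alpha}\le C|\delta|\,k^{\alpha-1/2}\log^6k,\qquad0<\alpha\le1.\tag{20}$$

THEOREM 9. *There are strictly positive densities, not depending on the weights or the initial guess, for which the following hold almost surely under* B1 *and* B2.

(a) *For some $f\in\bigcap_{\alpha<1/2}C^\alpha$ and $c>0$, eventually $f_n(a)>e^cf(a)$ along one nonrandom subsequence and $f_n(a)<e^{-c}f(a)$ along another.*

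(b) *For each $\alpha\in[1/2,1]$ and some $f\in C^\alpha$,*

$$\limsup_n\;k_n^{\alpha-1/2}(\log k_n)^7\,|f_n(a)-f(a)|>0.$$

PROOF. Start from the uniform density $f^{(0)}$. Given $f^{(j-1)}$, apply the construction with an integer $k=k^{(j)}>k^{(j-1)}$, where $k^{(0)}=0$, to get $g^{(j)}=g$ and $f^{(j)}=\tilde f$. For (a), take $\delta=(-1)^j\delta_1$ and exponents $\alpha_j\uparrow1/2$. For (b), take $\delta=k^{1/2-\alpha}\log^{-7}k$ and $\alpha_j=\alpha$.

By (20), we can choose $k^{(j)}$ so large that $f^{(j)}-f^{(j-1)}$ has norm at most $\eta_02^{-j}\exp(-k^{(j-1)})$ in both $C^{1/4}$ and $C^{\alpha_j}$. The sequence stays in $\mathcal N$, and its limit $f$ has the asserted smoothness.

By (19), $f(a)=f^{(j)}(a)$ for all $j$, and $\|g^{(j)}-f\|_{(k+W)}=O(e^{-k})$ at $k=k^{(j)}$. Choose $n_j$ with $k_{n_j}=k^{(j)}$. Corollary 4 and (18) show that $\delta^{-1}\log\{f_{n_j}(a)/f(a)\}\ge c_0-o(1)$ almost surely. Both assertions follow. □

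**5. Averaging over permutations.** As observed in [17], $\bar f_n$ is the conditional expectation of $f_n$ given the order statistics. Hence, for $y>0$,

$$\bar f_n(\theta)\ge y\Pr\{f_n(\theta)\ge y\mid X_{(1)},\ldots,X_{(n)}\}.$$

If $\Pr\{f_n(\theta)\ge y\}\to1$ along a nonrandom subsequence, the conditional probability tends to one in probability along it. This proves the following.

COROLLARY 10. *Assume* B1 *and* B2. *For the densities of Theorem* 5, *$\bar f_n(\theta_0)\to\infty$ in probability along a subsequence, for each $\theta_0\in\Theta_0$. For the density of Theorem* 9(a), *$\bar f_n(a)$ does not converge in probability to $f(a)$.*

**6. Discussion.** The failures found here belong to the recursion and not to the estimation problem. The moments of $f$ have unbiased estimates given by Hermite polynomials. By Fejér's theorem [16], the second Cesàro means of the Legendre series of a continuous function converge uniformly. Estimating these means, with a slowly growing degree, gives an estimate that is uniformly consistent for every continuous $f$. Newton's estimate stops using moments too abruptly. Changing the weights within B1 changes when a given cutoff is reached, but it does not soften the cutoff.

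The results are asymptotic, and $k_n$ grows very slowly, so they do not conflict with the good finite-sample performance reported in [17]. They do show that pointwise statements such as those sought in [6] need more than continuity, and Theorems 6 and 8 supply sufficient conditions for $f_n$.

Several questions are not settled. We do not decide uniform consistency at $\alpha=1/2$, where the logarithmic gap between Theorems 8 and 9 matters. The divergence set in Theorem 5 may have measure zero, and we do not know whether $f_n\to f$ almost everywhere for every continuous positive $f$. Finally, the proofs use the positivity of $f$, so densities that vanish somewhere in $\Theta$ are not covered.

## APPENDIX: TWO LEMMAS ON THE NORMAL KERNEL

PROOF OF LEMMA 1. Let $\chi^2=\int(p-q)^2/q$. Both $p/q$ and $q/p$ are at most $Ce^{2a|x|}$, so the left side of the inequality is bounded and we may assume that $\chi>0$ is small. Put $x_0=\log^{2/3}(1/\chi)$. The range $|x|>x_0$ contributes at most $Ce^{-x_0^2/4}\le\chi^2$. It remains to show that $|q/p-1|\le1/2$ for $|x|\le x_0$.

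The entire function $G=(q-p)/\varphi$ has Taylor coefficients bounded by $2a^j/j!$, and $\int_{-1}^1|G|\le C\chi$. Let $d=\lceil3e^2ax_0\rceil$. For $|x|\le x_0$, the Taylor polynomial of degree $d$ approximates $G(x)$ within $2(ea|x|/d)^d$. Applying (3) on $[-1,1]$ to this polynomial gives

$$\max_{|x|\le x_0}|G(x)|\le C(3x_0)^d\{\chi+(ea/d)^d\}\le Ce^{-2ax_0}.$$

Since $p/\varphi\ge ce^{-a|x|}$, the claim follows. □

PROOF OF LEMMA 2. The operator $L$ sends the monic Hermite polynomial $H_j(x-b)$ to $(z-b)^j$. So every polynomial is in its range, and we have Bargmann's isometry [1],

$$\int u(x)^2\varphi(x-b)\,dx=\frac1\pi\int_{\mathbb C}|Lu(z)|^2e^{-|z-b|^2}\,dz,$$

with $dz$ denoting area. By Cauchy–Schwarz, the left side is also at least $|Lu(z)|^2e^{-|z-b|^2}$ for each $z$. Integrating against $f(b)\,db$ gives

$$\|u\|^2=\frac1\pi\int_{\mathbb C}|Lu|^2\mu\,dz,\qquad|Lu(z)|^2\mu(z)\le\|u\|^2,\tag{21}$$

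where $\mu(z)=\int e^{-|z-b|^2}f(b)\,db$. By B3,

$$c(1+|z|)^{-1}\le\mu(z)\,e^{|z|^2-2a|\mathrm{Re}\,z|}\le1.$$

Put $R=\sqrt k$. We first construct a polynomial that cancels the factor $e^{a|\mathrm{Re}\,z|}$ on the circle $|z|=R$. By Jackson's theorem there are even polynomials $q_j$ of degree at most $2^j$ with $|q_j(y)-|y||\le C2^{-j}$ on $[-1,1]$. Let $q_{-1}=0$. For $1\le2^j<2R$, the polynomial $d_j=-2aR(q_j-q_{j-1})$ is $O(R2^{-j})$ on $[-1,1]$. A Taylor polynomial of the exponential of order $O(R2^{-j})$, evaluated at $d_j$, therefore lies between $e^{d_j}/2$ and $2e^{d_j}$.

The product of these factors is an even polynomial of degree $O(R\log R)$ whose logarithm on $[-1,1]$ is $-2aR|y|+O(\log R)$. Substitute $y=\mathrm{Re}\,z/R$. The Fejér–Riesz theorem gives a real even polynomial $h$, of degree $N=O(R\log R)$ and without zeros in $|z|\le R$, such that

$$\log|h(z)|=-a|\mathrm{Re}\,z|+O(\log R),\qquad|z|=R.\tag{22}$$

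We need three consequences. First, the mean value property gives $\log|h(0)|=-2aR/\pi+O(\log R)$.

Second, let $h_0=h/h(0)$. The function $\log h_0$ is even, vanishes at $0$, and has $j$th Taylor coefficient $O(R^{1-j})$. It is thus bounded on $|z|\le\sqrt R$. On $\Theta$, both $h_0$ and $1/h_0$ are therefore bounded and lie within $C(a/\sqrt R)^\ell=o(\epsilon)$ of their Taylor polynomials of degree $\ell$.

Third,

$$|h(z)|\,e^{a|\mathrm{Re}\,z|}\le R^{C(1+||z|-R|)},\qquad z\in\mathbb C.\tag{23}$$

Inside the disc this follows from (22) and the Poisson formula, because the mean distance from $z$ under harmonic measure is at most $C(1+R-|z|)\log R$. Outside, use $|h(z)|\le(|z|/R)^N|h(R^2/\bar z)|$, which holds factor by factor.

For (a), (21) and (22) give $|Lu/h_0|\le k^C|h(0)|e^{k/2}\|u\|$ on $|z|\le R$. This disc contains the ellipse with foci $\pm a$ whose semi-axes sum to $a\varrho$, where

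$$\varrho=(R+\sqrt{R^2-a^2})/a=(2R/a)\{1+O(1/k)\}.$$

By Bernstein's theorem [5], a function analytic and bounded by one in this ellipse has $E_d\le2\varrho^{-d}/(\varrho-1)$. Hence

$$E_{k+\ell}(Lu/h_0)\le k^C\tau_k^{-1/2}(a/2R)^\ell\|u\|=o(\epsilon)\,t^{-1/2}\|u\|,$$

since $t\le Ck\tau_k$. The best approximant is bounded by $C\|Lu\|_\infty$ on $\Theta$. Multiplying it by the Taylor polynomial of $h_0$ of degree $\ell$ proves (a).

For (b), let $Q_1\in\mathcal P_{k-\ell}$ be the product of $Q$ and the Taylor polynomial of $1/h_0$ of degree $\ell$. Define $u$ by $Lu=h_0Q_1$. Then $\|Lu-Q\|_\infty\le\epsilon$ and $\|Q_1\|_\infty\le C$. By (3),

$$|Q_1(z)|e^{-|z|^2/2}\le Ce^{G(|z|)},\qquad G(x)=(k-\ell)\,\mathrm{arsinh}(x/a)-x^2/2.$$

Here $G''\le-1$ on $[0,\infty)$, $G'(R)=O(1)$, and $e^{G(R)}\le C(2R/a)^{k-\ell}e^{-k/2}$. So (21) and (23) yield

$$\|u\|^2\le\frac{Ce^{2G(R)}}{|h(0)|^2}\int_0^\infty R^{C(1+|x-R|)}e^{-(x-R)^2}x\,dx\le e^{C\log^2k}\,\tau_k\Big(\frac a{2R}\Big)^{2\ell}\le\epsilon^2t.\qquad\square$$

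## REFERENCES

[1] BARGMANN, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14** 187–214.

[2] BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

[3] BORWEIN, J. M. and LEWIS, A. S. (1991). On the convergence of moment problems. *Trans. Amer. Math. Soc.* **325** 249–271.

[4] BURGER, M. and OSHER, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* **20** 1411–1421.

[5] DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

[6] DIXIT, V. and MARTIN, R. (2019). Permutation-based uncertainty quantification about a mixing distribution. arXiv:1906.05349.

[7] DIXIT, V. and MARTIN, R. (2021). Revisiting consistency of a recursive estimator of mixing distributions. arXiv:2110.02465.

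[8] FAVARO, S. and FORTINI, S. (2024). Quasi-Bayesian sequential deconvolution. arXiv:2408.14402.

[9] FLORES, B. (2026). Newton's algorithm as a gradient flow: A geometric framework for recursive mixture estimation. arXiv:2604.13341.

[10] FORTINI, S. and PETRONE, S. (2019). Quasi-Bayes properties of a recursive procedure for mixtures. arXiv:1902.10708.

[11] JIA, Z., POLYANSKIY, Y. and WU, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

[12] MARTIN, R. (2011). Convergence rate for predictive recursion estimation of finite mixtures. arXiv:1106.4223.

[13] MARTIN, R. and TOKDAR, S. T. (2009). Asymptotic properties of predictive recursion: Robustness and rate of convergence. *Electron. J. Stat.* **3** 1455–1472.

[14] NEWTON, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā Ser. A* **64** 306–322.

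[15] POLLARD, H. (1947). The mean convergence of orthogonal series. I. *Trans. Amer. Math. Soc.* **62** 387–403.

[16] SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

[17] TOKDAR, S. T., MARTIN, R. and GHOSH, J. K. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.* **37** 2502–2522.

[18] ZYGMUND, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press.
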